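# Observability of Inertial Rotation from the Relative Attitude of Two Torque-Free Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model-based visual tracking normally takes the inertial angular velocity of the camera as known. This paper determines when it can instead be recovered from exact measurements of relative attitude, assuming that the camera and the target are both torque-free. If neither body has constant angular velocity, the relative attitude on any time interval determines both inertial angular velocities, with both inertia tensors unknown, if and only if the angular momenta are not parallel. Each inertia tensor is then determined up to scale unless its body moves on the separatrix. The cases of constant angular velocity are also settled. For known triaxial inertias, all pairs of indistinguishable states are classified into five families. One family occurs for every pair of such bodies: an intermediate-axis flip can be attributed to either of them. Another arises from a cubic map between solutions of Euler's equation.

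## I. Introduction

A spacecraft that inspects or captures an uncooperative target must predict how the target will turn. A camera provides the attitude of the target relative to the camera, whereas the laws of rigid body motion refer to an inertial frame. Gyroscopes or star trackers normally supply the missing rotation.

The dual quaternion tracking model of Andrews and Morgansen [1] makes this dependence explicit. It includes the dynamics of both bodies, and its measurement model contains no inertial sensor. Its relative dynamics [1, (37b)] nevertheless contain the inertial velocity of the camera, which the accompanying filter takes as known. The question addressed here is whether the rotational part of that input has to be supplied at all. Euler's equations are nonlinear, so the absolute rates leave a trace in the relative motion. The passive case is considered, in which no torque is available to excite either body.

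Related estimation problems have been studied with an inertial reference available. In [2], relative attitude is estimated from line-of-sight and gyroscope measurements. In [3], the inertia of a target is added to a relative navigation filter. In [4], angular velocity is recovered without gyroscopes from measurements of inertially fixed directions. The closest modern works are [5], which derives observability conditions for the attitude, rate, and inertia of one spacecraft, and [6], which estimates the normalized inertia of one torque-free body from its inertial attitude history. In the present problem, the inertial attitude of neither body is measured.

Two classical results are also relevant. Tait [7] recovered an inertial frame from the relative motion of free particles. Sylvester [8] showed that a torque-free motion, combined with a uniform rotation about its angular momentum, is the motion of a body with different inertia. Two bodies of unknown inertia with parallel momenta therefore cannot reveal the inertial frame.

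The first contribution is a converse to Sylvester's observation. If neither body has constant angular velocity, parallel momenta are the only obstruction. Theorem 1 gives the necessary and sufficient condition for all torque-free motions. It is global and needs no assumption on resonances. Theorem 2 establishes the corresponding rank condition for triaxial bodies that tumble off the separatrix. The proofs adapt Jacobi's splitting of a free rotation into uniform and periodic parts [9], using the imaginary period in place of the real one. Uniform rotations are then removed one at a time by reading rank-one leading terms, an idea familiar from the factorization of unitary matrix polynomials [10].

The second contribution, Theorem 3, is a complete list of the ambiguities that survive when both inertias are known and triaxial. Three of the five families are discrete, so a local observability test does not exclude them. No earlier treatment of either classification is known to the author.

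Section II describes free motions, and Section III states the observability problem. Unknown and known inertias are treated in Sections IV and V. Section VI gives explicit examples, and Section VII concludes.

## II. Rigid Body Framework

For $v\in\mathbb R^3$, let $[v]$ be the matrix of $w\mapsto v\times w$, and let $E_v(t)=\exp(t[v])$. A *free motion* with inertia $J=J^\top\succ0$ is a solution of

$$\dot R=R[\Omega],\qquad \dot M=M\times\Omega,\qquad M=J\Omega, \tag{1}$$

where $R\in SO(3)$ maps body coordinates to inertial coordinates. The angular momentum $L=RM$ and the energy $M\cdot\Omega/2$ are constant. Scaling $J$ changes neither $R$ nor $\Omega$. Solutions are real analytic on $\mathbb R$, so identities between them extend from any interval to all times.

An inertia is *triaxial* if its eigenvalues are distinct. A motion is *steady* if $\Omega$ is constant, which includes rest. A nonsteady motion is *tumbling* if $J$ is triaxial and *precessing* otherwise.

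### Hess Motions

Let $J^{-1}$ have eigenvalues $a_1<a_2<a_3$. The cone $M\cdot(J^{-1}-a_2I)M=0$ consists of two planes through the intermediate axis. They will be called *Hess planes*, after [11], and their unit normals *Hess axes*.

Fix a Hess axis $e$. Let $j$ be a unit vector on the intermediate axis, and let $k=e\times j$. For a suitable sign of $j$,

$$(J^{-1}-a_2I)k=\mu e,\qquad \mu=\sqrt{(a_3-a_2)(a_2-a_1)}.$$

For $M=M_jj+M_kk$, equation (1) becomes

$$\Omega=a_2M+\mu M_ke,\qquad \dot M_j=\mu M_k^2,\qquad \dot M_k=-\mu M_jM_k.$$

The plane is therefore invariant. A motion with $M\ne0$ in this plane is a *Hess motion*. It has the form

$$R(t)=E_g(t)R(0)\exp(\theta(t)[e]),\qquad g=a_2L,\qquad \dot\theta=\mu M_k,\quad\theta(0)=0. \tag{2}$$

Either $\theta\equiv0$ and the body spins steadily about $j$, or

$$\mu M_j=\lambda\tanh\lambda(t-t_0),\qquad \dot\theta=\pm\lambda\operatorname{sech}\lambda(t-t_0), \tag{3}$$

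where $\lambda=\rho|g|$ and $\rho=\mu/a_2$. The separatrix motion (3) is called a *flip*, and its function $\dot\theta$ a *pulse*. Once $J$ and $e$ are fixed, the pulse determines $M$.

### Factorization in Imaginary Time

A real analytic function on $\mathbb R$ will be called *i-periodic* if there is a $\tau>0$ with the following property. Near every real point outside a locally finite set, the function extends holomorphically to a vertical strip and has period $\mathrm i\tau$ there.

**Lemma 1.** *Every free motion can be written as $R=E_gE_fP$, where $g$ is a positive multiple of $L$ and $P:\mathbb R\to SO(3)$ is i-periodic, such that:*

1. *for a steady motion, $f=0$ and $P$ is constant;*
2. *for a precessing motion, $P$ is constant, $f\times g\ne0$, and $f\cdot g\ne0$;*
3. *for a tumbling motion, $f=0$ and $P$ is not constant.*

*Proof:* For a steady motion, take $g=R\Omega$.

For a precessing motion, write $J^{-1}=aI+a'ww^\top$ with $|w|=1$. Then $M\cdot w$ is constant, and $R=E_gE_fR(0)$ with $g=aL$ and $f=a'(M\cdot w)R(0)w$. Since the motion is not steady, $a'\ne0$ and $M$ is neither parallel nor perpendicular to $w$.

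For a flip, use (2). Since $M(t)=\exp(-\theta[e])M(0)$, both $\cos\theta$ and $\sin\theta$ are linear in $M(t)$. They are i-periodic by (3).

For any other tumbling motion, Jacobi's solution [9], [12, §37] states that, in suitably ordered principal axes,

$$m=M/|L|=(C_1\operatorname{cn}z,\ C_2\operatorname{sn}z,\ C_3\operatorname{dn}z),\qquad z=\lambda(t-t_0),$$

with nonzero real amplitudes and modulus in $(0,1)$. Let $K,K'$ be the quarter periods. The three functions have the period $4\mathrm iK'$, their squares have the period $2K$, and they are holomorphic in each strip $2lK<\operatorname{Re}z<2(l+1)K$. On the middle line of such a strip, $\operatorname{sn}$ and $\operatorname{dn}$ are real and $\operatorname{cn}$ is imaginary [13].

Let $\ell=L/|L|$, and let $\varphi$ be the azimuth of the first principal axis about $\ell$. The Euler angle decomposition gives $R=\exp(\varphi[\ell])F$, where the entries of $F$ are polynomials in $m$ and $(1-m_1^2)^{-1/2}$, and

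$$\dot\varphi=|L|\,\frac{m_2^2/J_2+m_3^2/J_3}{m_2^2+m_3^2}.$$

On a middle line, $m_2^2+m_3^2=1-m_1^2\ge1$. There $F$ and $\dot\varphi$ have the period $\mathrm i\tau=4\mathrm iK'/\lambda$, and $\dot\varphi$ is real and positive. Its mean $\gamma>0$ is the same on every middle line.

With $g=\gamma\ell$, the function $P=E_{-g}R=\exp((\varphi-\gamma t)[\ell])F$ is thus periodic along each middle line. The first equation of (1) is linear, so $R$ and $P$ are holomorphic in the whole strip. Periodicity extends to the strip by the identity theorem.

For every tumbling motion, $P^\top L=M$ is not constant, so neither is $P$. ∎

## III. Nonlinear Observability

Two states of an analytic system without inputs are *indistinguishable* if their outputs agree on a time interval, and hence for all times. A state is *locally observable* if some neighborhood contains no other state indistinguishable from it. The *observability codistribution* $d\mathcal O$ is spanned by the differentials of all Lie derivatives of the output. Full rank of $d\mathcal O$ implies local observability [14].

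### State Definition

Let the camera $C$ and the target $T$ perform free motions. Their relative attitude is $Q=R_C^\top R_T$. The state is $(Q,\Omega_C,\Omega_T)$, the output is $Q$, and

$$\dot Q=[Q\Omega_T-\Omega_C]\,Q,\qquad J_X\dot\Omega_X=J_X\Omega_X\times\Omega_X,\quad X\in\{C,T\}. \tag{4}$$

This is the rotational part of the model in [1] with zero torques and with the camera rate moved into the state. The output is available, for example, from the relative positions of three non-collinear markers. Forces are unrestricted and unknown. Any relative translation can then be explained by a suitable force, so translation adds no information about the rates.

Inertial axes are chosen so that $R_C(0)=I$. A tilde marks a second trajectory with the same output. By (4),

$$\tilde\Omega_C-\Omega_C=Q(\tilde\Omega_T-\Omega_T). \tag{5}$$

## IV. Unknown Inertias

### Uniqueness of the Factorization

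Let $\mathcal P$ be the group of finite products of i-periodic maps $\mathbb R\to SO(3)$. Consider a factorization

$$Q=P\,E_{v_1}\cdots E_{v_r}\,P^\sharp,\qquad P,P^\sharp\in\mathcal P,\quad P(0)=I, \tag{6}$$

in which the vectors are nonzero and consecutive vectors are linearly independent. The sequence $(v_1,\dots,v_r)$, possibly empty, is called its *word*.

**Lemma 2.** *The function $Q$ determines the word in (6). If $r\ge2$, it determines $P$ and $P^\sharp$. If $r=1$, it determines $Pv_1$ and $P^{\sharp\top}v_1$.*

*Proof:* For $v\ne0$, put $\hat v=v/|v|$ and

$$\Pi_v=\tfrac12\left(I-\hat v\hat v^\top+\mathrm i[\hat v]\right).$$

This is a Hermitian projection of rank one, and its range determines $\hat v$. A real rotation $U$ maps that range to the range of $\Pi_{Uv}$. For real $t$, Rodrigues' formula gives

$$E_v(t+\mathrm is)=e^{|v|(s-\mathrm it)}\,\Pi_v+O(1),\qquad s\to+\infty. \tag{7}$$

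Moreover, $\operatorname{tr}(\Pi_v\Pi_w)=(1+\hat v\cdot\hat w)^2/4$. Consecutive projections in a word therefore have nonzero products. Since each has rank one, $\Pi_{v_1}\cdots\Pi_{v_r}\ne0$.

Fix a real $t$ outside the exceptional sets of all factors. On the line $t+\mathrm is$, the functions $P$, $P^\sharp$ and their inverses are bounded. If $r=0$, then $Q$ is bounded there. If $r\ge1$ and $\Gamma=\sum|v_l|$, then

$$Q(t+\mathrm is)=e^{\Gamma(s-\mathrm it)}\big(W(s)+o(1)\big),\qquad W(s)=P(t+\mathrm is)\,\Pi_{v_1}\cdots\Pi_{v_r}P^\sharp(t+\mathrm is),$$

where $W$ is bounded and bounded away from zero. Thus $Q$ determines whether $r=0$, and it determines $\Gamma$.

For two factorizations with nonempty words, $W(s)-\tilde W(s)\to0$. Dirichlet's approximation theorem provides a sequence $s\to\infty$ that tends to zero modulo each of the finitely many periods involved. Hence $W(0)=\tilde W(0)$. Comparing ranges shows that

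$$P(t)v_1\ \text{ and }\ \tilde P(t)\tilde v_1\ \text{ have the same direction.} \tag{8}$$

By continuity, this holds for all real $t$.

In particular, $v_1$ and $\tilde v_1$ have the same direction, and $U=P^\top\tilde P\in\mathcal P$ fixes $v_1$. Hence $U$ commutes with $E_{\tilde v_1}$, and

$$E_{v_1-\tilde v_1}E_{v_2}\cdots E_{v_r}P^\sharp=U\,E_{\tilde v_2}\cdots E_{\tilde v_{\tilde r}}\tilde P^\sharp. \tag{9}$$

If $v_1\ne\tilde v_1$, the word on the left is nonempty. Then $\tilde r\ge2$, and (8), applied to (9) at $t=0$, makes $\tilde v_2$ parallel to $\tilde v_1$. This is excluded, so $v_1=\tilde v_1$. Induction on the length shows that the words agree.

If $r\ge2$, applying (8) to (9) shows that $U$ also fixes $v_2$. Thus $U=I$, and both outer factors agree. If $r=1$, then $\tilde P=PU$ and $P^\sharp=U\tilde P^\sharp$ with $Uv_1=v_1$, which gives the last claim. ∎

### Observability Conditions

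Lemma 1 gives

$$Q=P_C^\top E_{-f_C}E_{-g_C}E_{g_T}E_{f_T}P_T.$$

Let $N$ be the number of precessing bodies. After zero vectors are deleted, the word of $Q$ is as follows.

**Table I.** Word of the relative attitude.

| Angular momenta | Word | Length |
|---|---|---|
| $L_C\times L_T\ne0$ | $(-f_C,\,-g_C,\,g_T,\,f_T)$ | $N+2$ |
| $L_C\times L_T=0$, $g_C\ne g_T$ | $(-f_C,\,g_T-g_C,\,f_T)$ | $N+1$ |
| $g_C=g_T$ | $(-f_C,\,f_T)$, merged if parallel | at most $N$ |

**Theorem 1.** *The output of a trajectory of (4) determines $\Omega_C$ and $\Omega_T$, among all states and all positive definite inertias, if and only if $L_C\times L_T\ne0$ and one of the following holds:*

*(i) neither body is steady;*

*(ii) exactly one body is steady, and $L_C\cdot L_T=0$.*

*In these cases, the inertia of each nonsteady body is determined up to scale unless that body performs a flip.*

*Proof:* **Sufficiency.** The word has length $N+2\ge2$. By Lemma 2, a second trajectory with the same output has the same word and the same $P_C,P_T$. By Lemma 1, the same bodies tumble in both trajectories.

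In case (i), every body that does not tumble precesses, so $\tilde N\le N$. Table I then forces $\tilde N=N$ and $\tilde L_C\times\tilde L_T\ne0$. Each body has the same type in both trajectories, and the words match entry by entry. Hence $\tilde R_X=R_X$.

In case (ii), suppose that the target is steady. The other case follows by transposing $Q$. The word ends with the perpendicular vectors $-g_C,g_T$. Since $\tilde N\le N+1$, the last row of Table I is impossible for the second trajectory. If its target were precessing, its word would end with a multiple of $\tilde g_T$ followed by $\tilde f_T$, and these are not perpendicular. Its target is therefore steady. Then $\tilde N\le N$, and the argument for (i) applies.

**Inertias.** Suppose that one nonsteady motion $R$ is free for both $J$ and $\tilde J$. Lemma 2, applied to $R=E_gE_fP$, gives $g=\tilde g$. Thus $\tilde L=cL$ with $c>0$, and $(\tilde J-cJ)\Omega(t)=0$ for all $t$. By the formulas in Lemma 1, the values of $\Omega$ span $\mathbb R^3$ unless the motion is a flip. For a flip, adding a small multiple of $ee^\top$ to $J^{-1}$ leaves the motion unchanged.

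**Necessity.** For $\kappa\ne0$, the motions $\tilde R_X=E_\kappa R_X$ have the same relative attitude and the different rates $\Omega_X+R_X^\top\kappa$. Such a motion is free in each of the following situations.

- If $\kappa=\varepsilon L$ with $|\varepsilon|$ small, take $\tilde J^{-1}=J^{-1}+\varepsilon I$. The angular momentum is still $L$. This is Sylvester's construction [8].
- If the body is steady and $\kappa\cdot g>0$, take $\tilde J^{-1}=I+\Omega\Omega^\top/(\kappa\cdot g)$. Then $\tilde J^{-1}R^\top\kappa=R^\top\kappa+\Omega$, so the angular momentum is the constant $\kappa$.
- If the body is steady and $\kappa\times g=0$, take $\tilde J=I$.

Now assume that the conditions of the theorem fail. If the momenta are linearly dependent, take a small $\kappa$ on a line containing both. If they are independent and both bodies are steady, take $\kappa$ on their bisector. In the remaining case, exactly one body is steady and $L_C\cdot L_T\ne0$. Take a small multiple of the other body's momentum, with its sign chosen for the second construction. Both new motions are free in every case. ∎

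The perpendicular case (ii) has a simple explanation. A steady spin seen from a uniformly rotating frame looks like a precession, but a free precession never has perpendicular spin and precession axes.

### Observability Codistribution

Append $J_C$ and $J_T$ to (4) as constant states of unit trace. The augmented state has dimension 19.

**Theorem 2.** *If both bodies tumble, neither performs a flip, and $L_C\times L_T\ne0$, then $d\mathcal O$ has rank 19.*

*Proof:* Let $\delta$ denote the variation along a tangent vector annihilated by $d\mathcal O$. All time derivatives of $\delta Q$ vanish at zero, so $\delta Q\equiv0$. Equation (4) gives $R_C\,\delta\Omega_C=R_T\,\delta\Omega_T$. With $w_X=P_X\,\delta\Omega_X$, this reads

$$E_{g_C}w_C=E_{g_T}w_T. \tag{10}$$

The parameters of Jacobi's solution depend smoothly on the augmented state near the given point. Varying $\Omega_X(t+\mathrm il\tau_X)=\Omega_X(t)$ therefore gives

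$$w_X(t+\mathrm il\tau_X)=w_X(t)-\mathrm il\,\delta\tau_X\,P_X(t)\dot\Omega_X(t),\qquad l\in\mathbb Z. \tag{11}$$

In particular, $w_X(t+\mathrm is)=O(s)$ on each vertical line without poles.

The ranges of $\Pi_{g_C}$ and $\Pi_{g_T}$ are different lines. Apply to (10) a linear functional that vanishes on the second and not on the first. By (7),

$$e^{|g_C|s}\,\Pi_{g_C}w_C(t+\mathrm is)=O(s).$$

Hence $\Pi_{g_C}w_C(t+\mathrm il\tau_C)\to0$. This sequence is affine in $l$ by (11), so $\Pi_{g_C}w_C(t)=0$. For real $t$, the vector $w_C(t)$ is real and is therefore parallel to $g_C$. Likewise, $w_T(t)$ is parallel to $g_T$. The vector (10) is then parallel to both momenta and must vanish.

Thus $\delta\Omega_X\equiv0$. Euler's equation in (4) is linear in the inertia, so the same motion is free for $J_X+\varepsilon\,\delta J_X$ with small $\varepsilon$. Theorem 1 and the trace normalization give $\delta J_X=0$. The tangent vector is zero. ∎

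## V. Known Inertias

In this section, $J_C$ and $J_T$ are fixed and triaxial. Sylvester's construction changes the inertias and is no longer available.

### Indistinguishable Pairs

Call a trajectory *hinged* if both bodies perform Hess motions, $g_C=g_T$, and their Hess axes satisfy $Qe_T=e_C$. By (2), the relative motion is then a rotation about the common axis:

$$Q(t)=Q(0)\exp\big((\theta_T(t)-\theta_C(t))[e_T]\big). \tag{12}$$

Five families of pairs of trajectories are defined below. In (d) and (e), the description applies after scaling the inertias, choosing suitable target axes, and possibly interchanging the two trajectories.

**(a) Locked.** Both have the same constant $Q$.

**(b) Coaxial.** In both, the bodies spin steadily about the same shared principal axis, with the same $Q(0)$ and the same relative rate.

**(c) Reassigned flips.** Both are hinged, with the same $Q(0)$ and the same Hess axes, and $\tilde\theta_C=-\theta_T$, $\tilde\theta_T=-\theta_C$.

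**(d) Exchanged.** The inertias are equal. The functions $x,y$ solve the momentum equation in (1), have equal norms and energies, and satisfy $x+y\not\equiv0$. The momenta are

$$(M_C,M_T)=(x,y),\qquad(\tilde M_C,\tilde M_T)=(y,x),$$

and $Q$ is the half-turn about $x+y$ wherever that vector is nonzero.

**(e) Mirrored.** The inertias are $J_C^{-1}=\alpha I+B$ and $J_T^{-1}=\alpha I-B$, with $\operatorname{tr}B=0$ and $\det B\ne0$. The function $x\ne0$ solves $\dot x=x\times Bx$ and satisfies $x\cdot B^3x=0$. With

$$y=x-2\,\frac{x\cdot Bx}{|Bx|^2}\,Bx, \tag{13}$$

the momenta are

$$(M_C,M_T)=(x,-y),\qquad(\tilde M_C,\tilde M_T)=(y,-x),$$

and $Q$ is the half-turn about $Bx$.

The condition $x\cdot B^3x=0$ need only hold initially, since $B^3$ is a linear combination of $B$ and $I$. The proof of Theorem 3 verifies that (d) and (e) define trajectories of (4).

### Two Solutions of Euler's Equation

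Let $A\succ0$ have distinct eigenvalues, and let $x,y$ be distinct nonzero solutions of $\dot x=x\times Ax$. Put $p=x+y$ and $d=x-y$. Then $d$ never vanishes, and

$$2\dot d=p\times Ad+d\times Ap,\qquad 2\dot p=p\times Ap+d\times Ad. \tag{14}$$

Conservation of the two norms and energies gives the constants

$$c_0=p\cdot d,\quad c_1=p\cdot Ad,\quad n=|p|^2+|d|^2,\quad h=p\cdot Ap+d\cdot Ad.$$

Define the functions of time

$$D=|d|^2,\qquad \alpha=\frac{d\cdot Ad}{D},\qquad b=\frac{|(A-\alpha I)d|}{|d|}.$$

Where $b>0$, use the orthonormal frame $e_3=d/|d|$, $e_1=(A-\alpha I)e_3/b$, $e_2=e_3\times e_1$. In this frame,

$$A-\alpha I=\begin{bmatrix}S_{11}&S_{12}&b\\S_{12}&S_{22}&0\\b&0&0\end{bmatrix},\qquad p=(p_1,p_2,p_3).$$

Let $S$ be the upper left $2\times2$ block, and let $p_\perp=(p_1,p_2)$. Introduce the polynomials

$$\chi(a)=\det(aI-A),\quad u(a)=c_1-c_0a,\quad H(a)=h-na,\quad \Phi=u\chi'+2c_0\chi.$$

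They are evaluated at $a=\alpha$ unless a polynomial identity is specified. The matrix above gives

$$S_{22}=\frac{\chi}{b^2},\qquad \det S=\chi'+b^2,\qquad \operatorname{tr}S=-\frac{\chi''}{2}, \tag{15}$$

$$p_1=\frac{u}{b|d|},\qquad p_3=\frac{c_0}{|d|},\qquad p_\perp\cdot Sp_\perp=H-\frac{2c_0u}{D}. \tag{16}$$

**Lemma 3.** *Where $b>0$,*

$$\dot D=-Dbp_2,\qquad \dot\alpha=-b\,(Sp_\perp)_2, \tag{17}$$

$$\dot\alpha^2=\chi H-\frac{u\Phi+u^2b^2}{D}. \tag{18}$$

*If the body rotates with $\Omega=Ax$, the frame $(e_1,e_2,e_3)$ has inertial angular velocity*

$$\eta=\alpha x+\tfrac12b(|d|-p_3)\,e_1+\Big(bp_1+\frac{\Phi}{2b^2|d|}\Big)e_3. \tag{19}$$

*Consequently,*

$$2\dot p_2=b\,(D-2p_1^2-p_3^2)-\frac{p_1\Phi}{b^2|d|}. \tag{20}$$

*Proof:* Equation (14) is unchanged when $A$ is replaced by $A-\alpha I$. Resolved in the frame, it gives

$$2\dot d/|d|=\big(-(Sp_\perp)_2,\ (Sp_\perp)_1+2bp_3,\ -bp_2\big).$$

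The third component gives $\dot D$. The first two are the components of $2\dot e_3$, and $\dot\alpha=2b\,\dot e_3\cdot e_1$. This proves (17). Substituting (15) and (16) into

$$(Sp_\perp)_2^2=S_{22}\,(p_\perp\cdot Sp_\perp)-p_1^2\det S$$

proves (18).

The angular velocity of the frame relative to the body is $\sigma=(-\dot e_3\cdot e_2,\ \dot e_3\cdot e_1,\ \dot e_1\cdot e_2)$. Differentiating $be_1=(A-\alpha I)e_3$ gives

$$b\sigma_3=\tfrac12p_1\det S+bp_3S_{22}.$$

Adding $\sigma$ to

$$Ax=\alpha x+\tfrac12\big((Sp_\perp)_1+bp_3+b|d|,\ (Sp_\perp)_2,\ bp_1\big)$$

yields (19). Finally, $x=\frac12(p_1,p_2,p_3+|d|)$ is fixed in inertial space. Hence $\dot p_2/2=(x\times\eta)_2$, which is (20). ∎

**Lemma 4.** *If $b\equiv0$, or $D$ is constant, or $x\cdot Ay$ is constant, then $x$ and $y$ are constant.*

*Proof:* It suffices to show that $d$ is constant. Indeed, in principal coordinates $\dot d=0$ reads

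$$d_2x_3+d_3x_2=d_2d_3$$

together with its cyclic permutations. For $d\ne0$, this linear system for $x$ has rank at least two. It confines $x$ to the intersection of a line and a sphere.

If $b\equiv0$, then $d$ stays on a principal axis and $\dot D=d\cdot(p\times Ad)=0$. Thus $d$ is constant.

Suppose next that $D$ is constant and $b>0$ on an interval. Then $p_2=0$ by (17). The component $p_3$ is constant by (16), and $p_1$ is constant because $|p|^2=n-D$. If $p_1=0$, then (20) gives $p_3=\pm|d|$, so $x$ or $y$ vanishes. Hence $p_1\ne0$. Equations (16) and (20) now give $u(\alpha)\ne0$ and $\Phi(\alpha)=\kappa\,u(\alpha)^3$ for a constant $\kappa$.

If $\alpha$ varies, this is the polynomial identity

$$u\chi'+2c_0\chi=\kappa u^3.$$

For $c_0=0$, it makes $\chi'$ constant. For $c_0\ne0$, evaluating it and its derivative at the root of $u$ gives a double root of $\chi$. Both are impossible. Thus $\alpha$ is constant, and so is $b$ by (16). The constants $d\cdot d$, $d\cdot Ad$, and $d\cdot A^2d$ then determine the squared principal components of $d$, so $d$ is constant.

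Finally, the map $x\mapsto-\sqrt{\det A}\,A^{1/2}x$ carries solutions for $A$ to solutions for $A^{-1}$. If $x\cdot Ay$ is constant, the transformed solutions are a constant distance apart, and the preceding case applies. ∎

### Observability Conditions

**Theorem 3.** *Let $J_C$ and $J_T$ be known and triaxial. Two distinct states of (4) are indistinguishable if and only if their trajectories form a pair in one of the families (a)–(e). If a trajectory has nonconstant $Q$ and is not a steady coaxial spin, then only finitely many states share its output, and its state is locally observable.*

*Proof:* **Sufficiency.** Families (a) and (b) are immediate, and (c) follows from (12). For the other two, note that the half-turn about a moving vector $z$ satisfies

$$\dot QQ^\top=\big[\,2z\times\dot z/|z|^2\,\big]. \tag{21}$$

It suffices to match this angular velocity with $Q\Omega_T-\Omega_C$ for both trajectories.

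In (d), let $A=J_C^{-1}$. Then $p\cdot d=p\cdot Ad=0$, so $QAd=-Ad$. By (14),

$$\frac{2p\times\dot p}{|p|^2}=\tfrac12(Q-I)Ap=QAy-Ax=QAx-Ay.$$

In (e), put $z=Bx$ and $\nu=2x\cdot z/|z|^2$, so that $y=x-\nu z$. Since $B$ is symmetric and traceless, $\dot z=B(x\times z)=-x\times Bz$. Therefore

$$\dot y-y\times By=\nu\,(2x-\nu z)\times Bz-\dot\nu z.$$

Both $2x-\nu z$ and $Bz$ are perpendicular to $z$, so this vector is parallel to $z$. Its inner product with $z$ is $-\frac{d}{dt}(\nu|z|^2)=0$. Thus $y$ solves the camera's equation, and $-x,-y$ solve the target's. Using $Qx=-y$, $Qz=z$, and $QBz=-Bz$ gives

$$Q\Omega_T-\Omega_C=Q\tilde\Omega_T-\tilde\Omega_C=\nu Bz=2z\times\dot z/|z|^2.$$

**Necessity.** Take distinct states with the same output. By (5), both angular velocities differ. Neither body precesses, so the common word has length at most two.

If the length is two, Table I and Lemma 2 give $\tilde R_X=R_X$, a contradiction.

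If the word is $(v)$, all four angular momenta are multiples of $v$, and Lemma 2 gives $w_X:=R_X^\top v=\tilde R_X^\top v$. The vectors $M_X,\tilde M_X$ are distinct multiples of $w_X$, while

$$\dot w_X=w_X\times\Omega_X=w_X\times\tilde\Omega_X.$$

Hence $w_X\times J_X^{-1}w_X=0$. All motions are steady and $w_C=Qw_T$, which is (b).

It remains to treat the empty word, for which $g_C=g_T$ and $\tilde g_C=\tilde g_T$. Assume that $Q$ is not constant, since otherwise (a) holds. Then the four angular momenta are nonzero, and the motions are not all steady.

Scale the inertias so that $L_C=L_T=\ell$ is a unit vector. Write $\tilde L_X=s_X\tilde\ell$ with $|\tilde\ell|=1$. Apply the preceding subsection to each body, with $A_X=J_X^{-1}$, $x_X=M_X$, and $y_X=\tilde M_X$. Equality of the outputs means that $G=\tilde R_XR_X^\top$ does not depend on $X$. By (5), neither does $\xi=R_XA_Xd_X$. Moreover,

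$$R_Xx_X=\ell,\qquad R_Xy_X=s_XG^\top\tilde\ell.$$

The constant $c_1$ of body $X$ equals $(\ell+s_XG^\top\tilde\ell)\cdot\xi$. If $s_C\ne s_T$, it follows that $\ell\cdot\xi$ is constant, and hence so is each $x_X\cdot A_Xy_X$. Lemma 4 would make all motions steady. Therefore $s_C=s_T$.

The two bodies now have the same vectors $x$, $y$, and $Ad$ in inertial space. They share $c_0,c_1,n,D,\alpha,b$. By Lemma 4, $D$ is not constant and $b\not\equiv0$. On an interval where $b>0$, their moving frames coincide in inertial space, so they also share $p_1,p_2,p_3$ and the components of $\eta$. Equations (19) and (18) give

$$\Phi_C(\alpha)=\Phi_T(\alpha),\qquad \chi_C(\alpha)H_C(\alpha)=\chi_T(\alpha)H_T(\alpha). \tag{22}$$

The relative angular velocity is $\frac12(S_T-S_C)p_\perp$ in the common frame. Since $Q$ is not constant, the interval can be chosen so that $S_C\ne S_T$. It follows that

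$$u(\alpha)\not\equiv0\quad\Longrightarrow\quad\chi_C\ne\chi_T\ \text{ as polynomials}. \tag{23}$$

Indeed, equal polynomials give equal diagonals of $S_C,S_T$ by (15). Equation (17) then gives equal off-diagonal entries wherever $p_1\ne0$.

**Case 1: $\alpha$ is not constant.** Both equations in (22) are polynomial identities.

Suppose that $\chi_C\ne\chi_T$. Then $H_C,H_T$ are different linear polynomials with the same leading coefficient. Hence $\chi_C=qH_T$ and $\chi_T=qH_C$, where $q$ is a quadratic with simple roots. The difference $\chi_C-\chi_T$ is a nonzero multiple of $q$, so the first identity gives $uq'+2c_0q=0$. Thus $u$ vanishes at both roots of $q$, and $c_0=c_1=0$. But then $p_1=0$, and (17) reads $\dot\alpha=-\chi_X(\alpha)p_2/b$ for both bodies. This forces $\chi_C=\chi_T$, a contradiction.

Therefore $\chi_C=\chi_T$, and (23) gives $c_0=c_1=0$. Thus $p=p_2e_2$, with $p_2\not\equiv0$ by (17). By (15), the different matrices $S_C,S_T$ have equal diagonals and determinants, so their off-diagonal entries are opposite. If $Z$ is the half-turn about $e_2$ in camera coordinates, then

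$$QA_TQ^\top=ZA_CZ.$$

Only finitely many rotations conjugate $A_T$ to $A_C$, so $ZQ$ is constant. Choose the target axes to make it the identity. Then $A_T=A_C$, and $Q=Z$ interchanges $x_C$ and $y_C$. This is (d).

**Case 2: $\alpha$ is constant and $u(\alpha)=0$.** Here $p_1=0$ and $p_2\not\equiv0$, so (17) gives $S_{22}=0$ for both bodies. The quadratic form of $A_X-\alpha I$ vanishes on the plane spanned by $e_2,e_3$, which contains $x_X$ and $y_X$. Since the eigenvalues are distinct, $\alpha$ must be the middle one, and this plane is a Hess plane. Both trajectories are therefore hinged about $e_1$. By (12),

$$\dot\theta_T-\dot\theta_C=\dot{\tilde\theta}_T-\dot{\tilde\theta}_C\not\equiv0.$$

Pulses with different $(\lambda,t_0)$ are linearly independent: among those with a given $t_0$, the one with the largest $\lambda$ has a pole at $t_0+\mathrm i\pi/(2\lambda)$ that no other has. Consequently, the unordered pairs $\{\dot\theta_T,-\dot\theta_C\}$ and $\{\dot{\tilde\theta}_T,-\dot{\tilde\theta}_C\}$ agree. No body can have the same pulse in both trajectories, because a pulse determines its momentum. The pairs therefore match crosswise, which is (c).

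**Case 3: $\alpha$ is constant and $u(\alpha)\ne0$.** For each body, $(Sp_\perp)_2=0$ by (17), and hence

$$p_\perp\cdot Sp_\perp=p_1^2\operatorname{tr}S-S_{22}|p_\perp|^2.$$

Substituting (15), (16), and $|p_\perp|^2=n-D-c_0^2/D$ gives

$$b^2(HD-2c_0u)=u^2\operatorname{tr}S+\chi\,(D^2-nD+c_0^2).$$

Equation (18) gives $u^2b^2=\chi HD-u\Phi$. After $b^2$ is eliminated, only $D$ depends on time. Comparing its coefficients yields

$$\chi H^2=\chi u^2,\qquad H(\Phi+2c_0\chi)=nu\chi,\qquad u^2\operatorname{tr}S=2c_0\Phi-c_0^2\chi. \tag{24}$$

If $\chi_C(\alpha)=\chi_T(\alpha)$, the common value of $\Phi$ gives equal first derivatives at $\alpha$. The last identity in (24) gives equal second derivatives. The monic cubics would then coincide, contrary to (23).

On the other hand, the first identity in (24) gives $(\chi H)^2=\chi^2u^2$. Together with (22), this shows that, at $\alpha$,

$$\chi_T=-\chi_C\ne0,\qquad H_T=-H_C,\qquad H_C=\varepsilon u,\quad\varepsilon=\pm1.$$

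Adding the second identity in (24) for the two bodies gives $c_0=0$. The third then gives $\operatorname{tr}S_X=0$. Since $S_{22}=\chi/b^2$ and $S_{12}=-S_{22}p_2/p_1$, it follows that $S_T=-S_C$.

Put $B=A_C-\alpha I$, which is traceless and invertible, and let $Z$ be the half-turn about $e_3$. Then

$$Q(A_T-\alpha I)Q^\top=-ZBZ.$$

As in Case 1, the target axes can be chosen so that $Q=Z$ and $A_T=\alpha I-B$. Since $p_3=0$, this gives $x_T=-y_C$ and $y_T=-x_C$.

By (16), $(S_Cp_\perp)_1=H_C/p_1=\varepsilon b|d|$. Therefore $B(p-\varepsilon d)=bp_1e_3$. The vector $w=(p-\varepsilon d)/2$ is one of $x_C,y_C$, and $Bw$ is a nonzero multiple of $d$. Since $d\cdot Bd=0$, it satisfies $w\cdot B^3w=0$. The other vector has the same norm and differs from $w$ along $Bw$, so it is the reflection (13). This is (e).

**Finiteness.** For a given trajectory with nonconstant $Q$, a partner in (c) is determined by the choice of Hess axes. A partner in (d) or (e) is determined by the choice of target axes that puts the inertias in the stated form. There are finitely many choices in each case. ∎

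Family (d) requires $\rho_C=\rho_T$. So does family (c) when both bodies flip, because (3) then gives $\rho_C|\tilde g|=\rho_T|g|$ and $\rho_T|\tilde g|=\rho_C|g|$. Suppose that $\rho_C\ne\rho_T$ and that the inertias are not related as in (e). The only ambiguous nonconstant outputs are then steady coaxial spins and single hinged flips.

## VI. Examples

The first example shows that a reassigned flip exists for every pair of triaxial bodies. Use the frame $(e,j,k)$ of Section II as the body frame of each. For any $\lambda>0$, consider

$$Q(t)=\exp(\vartheta(t)[e]),\qquad \vartheta(t)=2\arctan\big(\exp(\lambda t)\big).$$

Here $\cos\vartheta=-\tanh\lambda t$, $\sin\vartheta=\operatorname{sech}\lambda t$, and $\dot\vartheta=\lambda\operatorname{sech}\lambda t$. By (3), this output is produced by both

$$\Omega_C=-\frac{\lambda}{\rho_T}\,j,\qquad \Omega_T=Q^\top\Omega_C+\dot\vartheta e,$$

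and

$$\tilde\Omega_T=-\frac{\lambda}{\rho_C}\,j,\qquad \tilde\Omega_C=Q\tilde\Omega_T-\dot\vartheta e.$$

In the first trajectory, the camera spins steadily and the target flips. In the second, the target spins steadily and the camera flips. Even with both inertias known, the relative attitude cannot reveal which body turned over.

The second example belongs to family (e). Take $\alpha=8$ and $B=\operatorname{diag}(3,-1,-2)$, so that

$$J_C^{-1}=\operatorname{diag}(11,7,6),\qquad J_T^{-1}=\operatorname{diag}(5,9,10).$$

Both inertias satisfy the strict triangle inequalities of a physical body. The vector $x(0)=(6,18,9)$ satisfies $x\cdot B^3x=0$, and (13) gives $y(0)=(20,4,-5)$. Let $Q(0)$ be the half-turn about $(1,-1,-1)$. The two states in Table II then have the same relative attitude for all time.

**Table II.** Initial rates of a mirrored pair, in any common unit.

| State | $\Omega_C$ | $\Omega_T$ | $Q\Omega_T-\Omega_C$ |
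|---|---|---|---|
| First | $(66,126,54)$ | $(-100,-36,50)$ | $(-42,-14,-28)$ |
| Second | $(220,28,-30)$ | $(-30,-162,-90)$ | $(-42,-14,-28)$ |

## VII. Conclusion

For two torque-free, nonsteady bodies with nonparallel angular momenta, the inertial rate of the camera is determined by the relative attitude alone, even when neither inertia is known. It can therefore be treated as a state of the tracking model. The steady cases were also characterized, and for known triaxial inertias every remaining ambiguity was identified.

These results concern exact measurements. Continuation to imaginary time proves uniqueness but does not provide a numerically stable estimator. Further questions include the conditioning of the problem as the momenta become parallel, the effect of environmental torques, and the counterpart of Theorem 3 for axisymmetric bodies.
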